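\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ts}{T_p^{(\sigma)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A Coupling Proof of Two-Sample Rates for Gaussian-Smoothed Wasserstein Costs with Finite Moments}
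\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian smoothing allows optimal transport costs to be estimated at the parametric rate in every dimension, given enough moments. We give a short proof of the two-sample rate for the cost \(W_p(\mu*\gamma_\sigma,\nu*\gamma_\sigma)^p\) on \(\R^d\), using one coupling, a pointwise variance bound, and H\"older's inequality. If both laws have a moment of order \(q>p\), a sample of size \(N\) contributes an expected error of order at most \(N^{-(q-p)/(q+d)}\) for \(q<d+2p\), \((N^{-1}\log N)^{1/2}\) for \(q=d+2p\), and \(N^{-1/2}\) for \(q>d+2p\). Yang and Zhang stated such a bound in probability, with a separate moment order for each law. We show that their statement is false in that generality, and prove a corrected bound for all moment orders and all sample sizes. It contains theirs when the orders are equal, when the sample sizes are comparable, when both orders are at least \(d+2p\), and when \(p=1\). The same coupling leads to the two-sample central limit theorem.
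\end{abstract}

\noindent\textbf{Keywords:} smoothed optimal transport; maximal coupling; polynomial moments; two-sample rates; central limit theorem.

\noindent\textbf{MSC 2020:} 49Q22; 60F25; 60F05

\section{Introduction}
Optimal transport costs are usually estimated by substituting empirical measures for the unknown laws, and in high dimension this estimator is slow. A standard remedy is to convolve both measures with a fixed Gaussian kernel before transporting them. Convolution turns an empirical measure into an unbiased estimator of a density, with small variance at every point. We show that this variance bound and a single coupling are enough for a two-sample rate under polynomial moments.

Fix \(p\ge1\) and \(\sigma>0\). Let \(\gamma_\sigma=N(0,\sigma^2I_d)\) and \(\mu^\sigma=\mu*\gamma_\sigma\), and put
\[
\Ts(\mu,\nu)=W_p(\mu^\sigma,\nu^\sigma)^p .
\]
The estimator of interest is \(\Ts(\mu_m,\nu_n)\), where \(\mu_m\) and \(\nu_n\) are the empirical measures of independent i.i.d.\ samples \(X_1,\ldots,X_m\sim\mu\) and \(Y_1,\ldots,Y_n\sim\nu\).

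Without smoothing, one-sample rates under moment assumptions are given in \citep{FournierGuillin2015}. Two-sample rates are obtained in \citep{StaudtHundrieser} by decomposing an optimal plan, and in \citep{KatoWang2026} by a coupling of midpoints. With smoothing, there is a well-known short route to the one-sample cost \(\Ts(\mu_N,\mu)\): bound it by a weighted total variation distance through the maximal coupling \citep[Proposition~7.10]{Villani2003}, and integrate the pointwise fluctuation of the smoothed density. This argument goes back to \citep{HorowitzKarandikar1994} and was developed in \citep{GoldfeldGreenewaldNilesWeedPolyanskiy2020,NietertGoldfeldKato2021,CossoMartiniPerelli2025}; the last of these papers covers every moment order \(q>p\). Passing from there to \(\mu\ne\nu\) by the triangle inequality, however, divides the exponent of the rate by \(p\).

The closest work is that of Yang and Zhang \citep{YangZhang2026}. Their main theorem (Theorem~3.1 there) states that, if \(\mu\) and \(\nu\) have moments of orders \(q_\mu,q_\nu>p\), then as \(m,n\to\infty\),
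\begin{equation}\label{eq:YZ}
\bigl|\Ts(\mu_m,\nu_n)-\Ts(\mu,\nu)\bigr|
=O_{\PP}\{\rho_{q_\mu,p,d}(m)+\rho_{q_\nu,p,d}(n)\},
\end{equation}
where
\[
\rho_{a,s,d}(N)=
\begin{cases}
N^{-(a-s)/(a+d)},& s<a<d+2s,\\
N^{-1/2}\log N,& a=d+2s,\\
N^{-1/2},& a>d+2s .
\end{cases}
\]
Their argument combines Kantorovich duality, growth and derivative bounds for potentials, entropy estimates on dyadic shells, a bracketing maximal inequality, and localization.

We do not prove \eqref{eq:YZ} exactly as stated, because it is false. Proposition~\ref{prop:counter} gives counterexamples for every \(p\ge2\) and every \(d\), in which the moment orders differ and one sample is much larger than the other. The error lies in the growth bound for potentials, \citep[Lemma~2.2]{YangZhang2026}, on which that proof relies for equal moment orders as well; see Remark~\ref{rem:growth}.

Our first main result is the corrected rate. Let \(\bar\rho\) be \(\rho\) with \(\log N\) replaced by \((\log N)^{1/2}\), and set
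\begin{equation}\label{eq:orders}
q=\min\{q_\mu,q_\nu\},\qquad
p_\mu=1+(p-1)\frac{q_\mu}{q},\qquad
p_\nu=1+(p-1)\frac{q_\nu}{q}.
\end{equation}
For all \(q_\mu,q_\nu>p\) and all \(m,n\ge2\), we prove
\[
\E\bigl|\Ts(\mu_m,\nu_n)-\Ts(\mu,\nu)\bigr|
\le C\{\bar\rho_{q_\mu,p_\mu,d}(m)+\bar\rho_{q_\nu,p_\nu,d}(n)\}.
\]
This implies \eqref{eq:YZ} if \(q_\mu=q_\nu\), if \(m\asymp n\), if \(q\ge d+2p\), or if \(p=1\). In those cases it gives more: the critical logarithm is reduced to its square root, and the bound holds in expectation without the condition \(q\ge2p\) imposed in \citep[Theorem~3.4]{YangZhang2026}.

The proof adds one step to the one-sample route. We attach the maximal coupling of \(\mu^\sigma\) and \(\mu_m^\sigma\) to an optimal plan, and measure the conditional probability that a point is moved in \(L_r\), for a suitable \(r>1\), instead of \(L_1\). H\"older's inequality then makes it unnecessary to know where the plan sends that point. The idea of measuring a maximal coupling in this way comes from Marton's transport inequality \citep{Marton1996}, where \(r=2\). Neither duality nor empirical-process theory is used.

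Our second result is a new proof of the first-order expansion and central limit theorem stated in \citep{YangZhang2026} for \(p>1\) and \(q>d+2p\), whose original proof also uses the growth bound. Limit theorems of this kind under stronger tail assumptions are due to \citep{GoldfeldKatoNietertRioux2024}.

Section~\ref{sec:bac} proves two lemmas, and Theorem~\ref{thm:main} combines them; this is the entire proof of the rate. The rest of Section~\ref{sec:main} contains consequences and the counterexample. Section~\ref{sec:sep} treats the limit theorem, and Section~\ref{sec:extensions} treats other kernels and costs and lists what is left open.

\section{Background}
\label{sec:bac}
\subsection{Notation and a coupling inequality}
Write \(M_a(\mu)=\int(1+|x|^a)\,\mu(dx)\), and let \(\cP_a\) be the set of laws on \(\R^d\) with \(M_a(\mu)<\infty\). We identify a probability density with its law and write \(\mu h=\int h\,d\mu\). For \(\alpha,\beta\in\cP_p\), the cost \(T_p(\alpha,\beta)=W_p(\alpha,\beta)^p\) is the minimum of \(\E|X-Y|^p\) over all couplings of \(X\sim\alpha\) and \(Y\sim\beta\). Sample sizes are at least \(2\), and constants \(C\) never depend on them. Note that
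\begin{equation}\label{eq:moments}
\E M_a(\mu_N^\sigma)=M_a(\mu^\sigma)\le C M_a(\mu).
\end{equation}

For probability densities \(f,g\) and \(r\ge1\), define
\[
H_r(f,g)=\int\Bigl(\frac{|f-g|}{f\vee g}\Bigr)^r(f\vee g)\,dx,
\]
with \(0/0=0\). Up to constant factors this is the Puri--Vincze divergence; \(H_1\) is the \(L_1\) distance, and \(H_2\) is comparable to the squared Hellinger distance. Only the definition will be used.

\begin{lemma}\label{lem:coupling}
Let \(a\ge b>p\), and put \(\theta=1/a+(p-1)/b\in(0,1)\) and \(r=1/(1-\theta)\). For all densities \(f,g\in\cP_a\) and every \(\beta\in\cP_b\),
\[
|T_p(g,\beta)-T_p(f,\beta)|
\le p2^p\{M_a(f)+M_a(g)+M_b(\beta)\}^{\theta}H_r(f,g)^{1/r}.
\]
\end{lemma}

\begin{proof}
For \(x,x',y\in\R^d\), let \(V=1+|x|^a+|y|^b+|x'|^a\). Then \(|x'-x|\le2V^{1/a}\) and \(|x'-y|\le2V^{1/b}\), so convexity gives
\begin{equation}\label{eq:pointwise}
|x'-y|^p-|x-y|^p\le p|x'-x|\,|x'-y|^{p-1}\le p2^pV^\theta .
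\end{equation}

We may assume that \(f\) and \(g\) define different laws. Put \(u=(f-g)_+/f\) and \(v=(g-f)_+/g\), so that
\[
\int uf=\int vg,\qquad H_r(f,g)=\int u^rf+\int v^rg .
\]
Let \((X,Y)\) be an optimal coupling of \(f\) and \(\beta\). Given \((X,Y)\), set \(X'=X\) with probability \(1-u(X)\), and otherwise draw \(X'\) from the density proportional to \(vg\). Then \(X'\) has density \((1-u)f+vg=g\). Apply \eqref{eq:pointwise} on the event that \(X'\) is redrawn. Since \(t\mapsto t^\theta\) is subadditive,
\[
\begin{aligned}
T_p(g,\beta)-T_p(f,\beta)
&\le\E\bigl[|X'-Y|^p-|X-Y|^p\bigr]\\
&\le p2^p\Bigl\{\E\bigl[u(X)(1+|X|^a+|Y|^b)^\theta\bigr]+\int v(x)|x|^{a\theta}g(x)\,dx\Bigr\}.
\end{aligned}
\]
Regard the two terms in braces as one integral over a disjoint union. By H\"older's inequality with exponents \(r\) and \(1/\theta\), their sum is at most
\[
\Bigl(\int u^rf+\int v^rg\Bigr)^{1/r}\{M_a(f)+M_b(\beta)+M_a(g)\}^\theta .
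\]
Exchanging \(f\) and \(g\) gives the bound in the other direction.
\end{proof}

\subsection{A variance estimate}
The Gaussian kernel enters only through \eqref{eq:moments} and the bound \(\varphi_\sigma\le\kappa:=(2\pi\sigma^2)^{-d/2}\) on its density.

\begin{lemma}\label{lem:variance}
Let \(0<s<a\), \(r=a/(a-s)\), and \(\mu\in\cP_a\). Then
\[
\{\E H_r(\mu^\sigma,\mu_N^\sigma)\}^{1/r}\le C\bar\rho_{a,s,d}(N),
\]
where \(C\) depends only on \(a,s,d,\sigma\) and an upper bound for \(M_a(\mu)\).
\end{lemma}

\begin{proof}
Let \(f\) and \(f_N(x)=N^{-1}\sum_i\varphi_\sigma(x-X_i)\) be the two densities. Then \(\E f_N=f\), and \(\varphi_\sigma^2\le\kappa\varphi_\sigma\) gives \(\Var f_N\le\kappa f/N\) at every point. Put \(t=\min\{r/2,1\}\in(1/2,1]\). Since \(|f_N-f|\le f\vee f_N\), the integrand of \(H_r(f,f_N)\) is bounded both by \(|f_N-f|\) and by \(|f_N-f|^{2t}f^{1-2t}\). The first bound has mean at most \(2f\). For the second, Jensen's inequality gives
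\begin{equation}\label{eq:jensen}
\E\bigl[|f_N-f|^{2t}\bigr]f^{1-2t}\le(\kappa/N)^tf^{1-t}.
\end{equation}
Moreover, by H\"older's inequality, for every \(R\ge1\),
\begin{equation}\label{eq:holder}
\int_{|x|\le R}f^{1-t}\le M_a(f)^{1-t}I_R^{\,t},
\qquad
I_R=\int_{|x|\le R}(1+|x|^a)^{-(1-t)/t}\,dx .
\end{equation}
Take \(R=N^{1/(a+d)}\). Using the first bound and Markov's inequality on \(\{|x|>R\}\), and the second bound on \(\{|x|\le R\}\), we obtain
\[
\{\E H_r(f,f_N)\}^{1/r}\le C\{R^{-a/r}+(I_R/N)^{t/r}\},
\qquad R^{-a/r}=N^{-(a-s)/(a+d)} .
\]
The integrand of \(I_R\) decays with exponent \(a(1-t)/t=(a-2s)_+\). If \(a<d+2s\), this exponent is less than \(d\). Then \(I_R\le CR^{d-a(1-t)/t}=CNR^{-a/t}\), and the second term is at most a multiple of the first. If \(a\ge d+2s\), then \(t/r=1/2\) and the first term is at most \(N^{-1/2}\). In this case \(I_R\le C\log N\) when \(a=d+2s\), and \(I_R\le C\) when \(a>d+2s\).
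\end{proof}

\section{Rate results under finite moments}
\label{sec:main}
We replace the two marginals one at a time. The empirical moments in Lemma~\ref{lem:coupling} appear with the power \(\theta=1-1/r\), so one more use of H\"older's inequality replaces them by their means.

\begin{theorem}[Two-sample rate in expectation]\label{thm:main}
Let \(p\ge1\), \(\sigma>0\), \(\mu\in\cP_{q_\mu}\), and \(\nu\in\cP_{q_\nu}\), where \(q_\mu,q_\nu>p\). With \(q,p_\mu,p_\nu\) as in \eqref{eq:orders}, for all \(m,n\ge2\),
\[
\E\bigl|\Ts(\mu_m,\nu_n)-\Ts(\mu,\nu)\bigr|
\le C\{\bar\rho_{q_\mu,p_\mu,d}(m)+\bar\rho_{q_\nu,p_\nu,d}(n)\}.
\]
The constant depends only on \(p,d,\sigma,q_\mu,q_\nu\) and upper bounds for \(M_{q_\mu}(\mu)\) and \(M_{q_\nu}(\nu)\).
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:coupling} with \(f=\nu^\sigma\), \(g=\nu_n^\sigma\), \(\beta=\mu_m^\sigma\), \(a=q_\nu\), and \(b=q\). Then \(\theta=p_\nu/q_\nu\) and \(r=q_\nu/(q_\nu-p_\nu)\). Taking expectations and using H\"older's inequality, \eqref{eq:moments}, and Lemma~\ref{lem:variance} with \(s=p_\nu\), we get
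\begin{equation}\label{eq:one-side}
\begin{aligned}
\E\bigl|\Ts(\mu_m,\nu_n)-\Ts(\mu_m,\nu)\bigr|
&\le p2^p\{2M_{q_\nu}(\nu^\sigma)+M_q(\mu^\sigma)\}^\theta\{\E H_r(\nu^\sigma,\nu_n^\sigma)\}^{1/r}\\
&\le C\bar\rho_{q_\nu,p_\nu,d}(n).
\end{aligned}
\end{equation}
In the same way, the choice \(f=\mu^\sigma\), \(g=\mu_m^\sigma\), \(\beta=\nu^\sigma\), \(a=q_\mu\), and \(b=q\) gives
\[
\E\bigl|\Ts(\mu_m,\nu)-\Ts(\mu,\nu)\bigr|\le C\bar\rho_{q_\mu,p_\mu,d}(m).
\]
The theorem follows by adding the two bounds.
\end{proof}

\begin{corollary}\label{cor:YZ}
In Theorem~\ref{thm:main}, label the laws so that \(q_\mu\ge q_\nu\). Suppose that one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item \(q_\mu=q_\nu\), or \(p=1\);
\item \(q_\mu>d+2p_\mu\);
\item \(q_\nu\ge d+2p\);
\item \(n\le Km\) for a fixed constant \(K\);
\item \(\mu=\nu\).
\end{enumerate}
Then
\[
\E\bigl|\Ts(\mu_m,\nu_n)-\Ts(\mu,\nu)\bigr|
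\le C\{\bar\rho_{q_\mu,p,d}(m)+\bar\rho_{q_\nu,p,d}(n)\},
\]
and in particular \eqref{eq:YZ} holds.
\end{corollary}

\begin{proof}
With this labeling \(p_\nu=p\) and \(p_\mu\ge p\). In case (i), \(p_\mu=p\). In case (ii), both \(\bar\rho_{q_\mu,p_\mu,d}(m)\) and \(\bar\rho_{q_\mu,p,d}(m)\) equal \(m^{-1/2}\). Case (iii) reduces to (i) or (ii), because \(q_\mu>q_\nu\ge d+2p\) implies \(d+2p_\mu<(d+2p)q_\mu/q_\nu\le q_\mu\). In case (iv), apply the theorem with both orders equal to \(q_\nu\), and use \(\bar\rho_{q_\nu,p,d}(m)\le C_K\bar\rho_{q_\nu,p,d}(n)\). In case (v), apply it with both orders equal to \(q_\mu\), and use \(\bar\rho_{q_\mu,p,d}(n)\le C\bar\rho_{q_\nu,p,d}(n)\). Finally, \eqref{eq:YZ} follows from Markov's inequality and \(\bar\rho\le2\rho\).
\end{proof}

\begin{corollary}\label{cor:distance}
If \(\Delta_\sigma=W_p(\mu^\sigma,\nu^\sigma)>0\), then the bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:YZ}, multiplied by \(\Delta_\sigma^{1-p}\), hold for \(\E|W_p(\mu_m^\sigma,\nu_n^\sigma)-\Delta_\sigma|\).
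\end{corollary}

\begin{proof}
Use \(|x-y|\le y^{1-p}|x^p-y^p|\), valid for \(x\ge0\) and \(y>0\).
\end{proof}

In general \(p_\mu\) cannot be replaced by \(p\): a heavy tail of \(\nu\) amplifies the error of sampling from \(\mu\), even if \(\nu\) is known exactly. Staudt and Hundrieser raised this possibility for unsmoothed costs \citep[comment~2 after Theorem~1.1]{StaudtHundrieser}. As in their Section~4.3, our lower bound comes from a stable limit.

We use the following classical fact \citep[Section~XVII.5]{Feller1971}. Let \(U_1,U_2,\ldots\) be i.i.d.\ and bounded above, with \(\PP(U_1<-t)\sim c\,t^{-1/\theta}\) as \(t\to\infty\), where \(c>0\) and \(1/2<\theta<1\). Then \(m^{-\theta}\sum_{i\le m}(U_i-\E U_1)\) converges in law to a nondegenerate stable variable with mean zero.

\begin{proposition}[Failure of the uncorrected rate]\label{prop:counter}
Let \(d\ge1\), \(\sigma>0\), and \(a>b>p>1\), and suppose that \(\theta=1/a+(p-1)/b>1/2\). There are laws \(\mu\) and \(\nu\) on \(\R^d\), with finite moments of all orders below \(a\) and \(b\) respectively, and a constant \(c>0\), such that for every sufficiently large integer \(K\) and \(n=m^K\),
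\[
\liminf_{m\to\infty}\PP\bigl\{\Ts(\mu_m,\nu_n)-\Ts(\mu,\nu)>c\,m^{-(1-\theta)}\bigr\}>0 .
\]
Consequently, \eqref{eq:YZ} fails for some \(\mu\in\cP_{q_\mu}\) and \(\nu\in\cP_{q_\nu}\) whenever \(q_\mu>q_\nu>p>1\) and
\begin{equation}\label{eq:failure}
1-\frac1{q_\mu}-\frac{p-1}{q_\nu}<\min\Bigl\{\frac12,\frac{q_\mu-p}{q_\mu+d}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to construct the laws for \(d=1\). Indeed, if they are placed on the first coordinate axis of \(\R^d\), all the smoothed laws have the same independent Gaussian factor in the other coordinates, and the costs are unchanged.

Let \(\mu\) and \(\nu\) be symmetric, with \(\mu\{|x|>t\}=t^{-a}\) and \(\nu\{|y|>t\}=t^{-b}\) for \(t\ge1\). Let \(F\) and \(G\) be the distribution functions of \(\mu^\sigma\) and \(\nu^\sigma\). Splitting according to whether the Gaussian noise exceeds \(\sqrt t\) in absolute value shows that \(1-F(t)\sim t^{-a}/2\) and \(1-G(t)\sim t^{-b}/2\). Thus \(S=G^{-1}\circ F\) is an odd increasing homeomorphism of \(\R\) that maps \(\mu^\sigma\) to \(\nu^\sigma\), and \(S(t)\sim t^{a/b}\) as \(t\to\infty\). With \(\ell(z)=|z|^p\), define
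\[
\phi(x)=\int_0^x\ell'(t-S(t))\,dt .
\]
This function is even. Since \(a>b\), the integrand is asymptotic to \(-pt^{(p-1)a/b}\), so \(\phi(x)\sim-c_0|x|^{a\theta}\) as \(|x|\to\infty\), where \(c_0=p/(a\theta)\). In particular \(\phi\in L_1(\mu^\sigma)\), because \(\theta<1\). As \(S\) and \(\ell'\) are increasing, for all \(x,x'\in\R\),
\[
\phi(x')-\phi(x)\le\int_x^{x'}\ell'(t-S(x))\,dt=|x'-S(x)|^p-|x-S(x)|^p .
\]
Let \((X',Y)\) be an optimal coupling of \(\mu_m^\sigma\) and \(\nu^\sigma\), and let \(X=S^{-1}(Y)\), which has law \(\mu^\sigma\). Integrating the last inequality at \((X,X')\) gives
\begin{equation}\label{eq:lower}
\Ts(\mu_m,\nu)-\Ts(\mu,\nu)\ge(\mu_m-\mu)h,
\qquad h=\phi*\gamma_\sigma .
\end{equation}

By dominated convergence, \(h\) is continuous and \(h(x)\sim-c_0|x|^{a\theta}\). Hence \(h\) is bounded above and \(\PP\{h(X_1)<-t\}\sim(t/c_0)^{-1/\theta}\). By the stable limit theorem, \(m^{1-\theta}(\mu_m-\mu)h\) has a nondegenerate centered limit, which exceeds \(2c\) with positive probability for some \(c>0\). Next, \eqref{eq:one-side}, used with a common moment order in \((p,b)\), gives
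\[
\E\bigl|\Ts(\mu_m,\nu_n)-\Ts(\mu_m,\nu)\bigr|\le C/m=o(m^{-(1-\theta)})
\]
when \(n=m^K\) and \(K\) is large. Together with \eqref{eq:lower}, this proves the first assertion.

Under \eqref{eq:failure}, choose \(a>q_\mu\) and \(b\in(q_\nu,q_\mu)\) so close to \(q_\mu\) and \(q_\nu\) that \(1-\theta\) is still smaller than the right side of \eqref{eq:failure}. For \(K\) large, \(\rho_{q_\mu,p,d}(m)+\rho_{q_\nu,p,d}(m^K)=o(m^{-(1-\theta)})\), so \eqref{eq:YZ} fails.
\end{proof}

For \(p\ge2\), condition \eqref{eq:failure} holds whenever \(q_\mu>d+2p\) and \(q_\nu\) is close enough to \(p\). For instance, take \(p=2\), \(d=1\), \((q_\mu,q_\nu)=(6,9/4)\), and \((a,b)=(7,5/2)\). For \(n\) a large power of \(m\), \eqref{eq:YZ} predicts an error of order \(m^{-1/2}\), whereas the error exceeds \(c\,m^{-16/35}\) with probability bounded away from zero. Note also that the left side of \eqref{eq:failure} equals \((q_\mu-p_\mu)/q_\mu\), so the same quantity \(p_\mu\) governs the upper and the lower bound.

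\begin{remark}[Growth of potentials]\label{rem:growth}
Lemma~2.2 of \citep{YangZhang2026} asserts that some optimal dual pair \((\phi_0,\psi_0)\) satisfies \(|\phi_0(x)|\le C(1+|x|^p)\). This fails for the one-dimensional laws \(\mu^\sigma,\nu^\sigma\) above, for any \(a>b>p>1\), however large. The monotone map \(S\) is optimal, so \(\phi_0(x)+\psi_0(S(x))=|x-S(x)|^p\) for almost every \(x\). For such \(x\to\infty\), feasibility at \((2x,S(x))\) gives
\[
\phi_0(2x)-\phi_0(x)\le|2x-S(x)|^p-|x-S(x)|^p\sim-p\,x^{1+(p-1)a/b},
\]
and the exponent exceeds \(p\).
\end{remark}

\section{Limit theory under high moment assumptions}
\label{sec:sep}
In this section \(p>1\) and \(\mu,\nu\in\cP_q\) for some \(q>d+2p\). Lemma~\ref{lem:coupling} lets us discard the sampling error outside a large ball. After that, only local information about the potentials is needed.

\subsection{Existence and stability of potentials}
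We quote two published facts; the second is also an input in \citep{YangZhang2026}. Part (i) is \citep[Theorem~5.10(iii)]{Villani2009}, with finiteness and continuity supplied by \citep[Theorem~3.3]{GangboMcCann1996}. Part (ii) is \citep[Theorem~3.4]{delBarrioGonzalezSanzLoubes2024}, applied to each marginal. We write \(\osc_Bw=\sup_Bw-\inf_Bw\).

\begin{lemma}[Optimal pairs]\label{lem:potentials}
Let \(f,g\in\cP_p\) be strictly positive densities on \(\R^d\).
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item There are continuous functions \(\phi\in L_1(f)\) and \(\psi\in L_1(g)\), conjugate to each other for the cost \(|x-y|^p\), such that \(\phi(x)+\psi(y)\le|x-y|^p\) everywhere, with equality almost surely under every optimal coupling. We call \((\phi,\psi)\) an optimal pair.
\item If strictly positive densities \(f_j,g_j\in\cP_p\) converge weakly to \(f,g\) and have optimal pairs \((\phi_j,\psi_j)\), then \(\osc_B(\phi_j-\phi)+\osc_B(\psi_j-\psi)\to0\) for every ball \(B\).
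\end{enumerate}
\end{lemma}

From now on, \(f,g,f_m,g_n\) are the densities of \(\mu^\sigma,\nu^\sigma,\mu_m^\sigma,\nu_n^\sigma\), and \((\phi,\psi)\) is an optimal pair for \((f,g)\). Under an optimal coupling \((X,Y)\), almost surely,
\[
\phi(0)-|Y|^p\le-\psi(Y)\le\phi(X)\le|X|^p-\psi(0).
\]
Therefore \(\phi\in L_{q/p}(f)\) and \(\psi\in L_{q/p}(g)\). This integrability takes the place of a growth bound. Since \(q>2p\), Jensen's inequality shows that \(h_\sigma=\phi*\gamma_\sigma\in L_2(\mu)\) and \(k_\sigma=\psi*\gamma_\sigma\in L_2(\nu)\).

\subsection{Expansion and central limit theorem}
\begin{proposition}\label{prop:expansion}
Let \(\eps_{m,n}=m^{-1/2}+n^{-1/2}\). As \(m,n\to\infty\),
\[
\Ts(\mu_m,\nu_n)-\Ts(\mu,\nu)=(\mu_m-\mu)h_\sigma+(\nu_n-\nu)k_\sigma+o_{\PP}(\eps_{m,n}).
\]
\end{proposition}

\begin{proof}
Put \(\cR(f',g')=T_p(f',g')-\int\phi f'-\int\psi g'\ge0\). Since \(\cR(f,g)=0\), the remainder in the statement is \(\cR(f_m,g_n)\). Let \(r=q/(q-p)\in(1,2)\). For a Borel set \(B\), define
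\[
\xi_m(B)=\Bigl(\int_{B^c}|f_m-f|^rf^{1-r}\Bigr)^{1/r}\ge\int_{B^c}|f_m-f|,
\]
where the inequality is H\"older's, and define \(\zeta_n(B)\) in the same way from \(g_n\) and \(g\). Use \eqref{eq:jensen} and \eqref{eq:holder} with \(a=q\), \(s=p\), and \(t=r/2\). Letting \(R\to\infty\) in \eqref{eq:holder} shows that \(f^{1-t}\) and \(g^{1-t}\) are integrable, and then \eqref{eq:jensen} gives
\begin{equation}\label{eq:tail}
\E\{\xi_m(B)+\zeta_n(B)\}\le\delta(B)\eps_{m,n},
\end{equation}
where \(\delta(B)<\infty\) and \(\delta(B)\to0\) as \(B\uparrow\R^d\). Taking \(B=\emptyset\) gives \(\|f_m-f\|_1+\|g_n-g\|_1=O_{\PP}(\eps_{m,n})\). These norms also tend to zero almost surely, by the strong law, Fubini's theorem, and Scheff\'e's lemma.

Fix a ball \(B\) that has mass at least \(1/2\) under both \(f\) and \(g\). Define the probability density
\[
\widetilde f_m=c_mf_m\ind_B+f\ind_{B^c},\qquad c_m=\int_Bf\Big/\int_Bf_m,
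\]
and define \(\widetilde g_n\) likewise. Since \(\int_B(f_m-f)=-\int_{B^c}(f_m-f)\), we have \(\|\widetilde f_m-f\|_1\le\|f_m-f\|_1\) and
\[
H_r(f_m,\widetilde f_m)\le\int|f_m-\widetilde f_m|^r\widetilde f_m^{\,1-r}
=\xi_m(B)^r+\Bigl|\int_B(f_m-f)\Bigr|^r\Bigl(\int_Bf\Bigr)^{1-r}
\le3\xi_m(B)^r .
\]
H\"older's inequality also gives
\[
\Bigl|\int\phi\,(f_m-\widetilde f_m)\Bigr|
\le H_r(f_m,\widetilde f_m)^{1/r}\Bigl(\int|\phi|^{q/p}(f_m+\widetilde f_m)\Bigr)^{p/q}.
\]
Almost surely, \(M_q(f_m)\) and \(\int|\phi|^{q/p}f_m\) converge to their finite means, and \(\widetilde f_m\le2f_m+f\) eventually. The same statements hold for the second marginal. Combining these bounds with two applications of Lemma~\ref{lem:coupling}, with \(a=b=q\), we find that almost surely, for all large \(m,n\),
\begin{equation}\label{eq:cut}
\cR(f_m,g_n)\le\cR(\widetilde f_m,\widetilde g_n)+C_0\{\xi_m(B)+\zeta_n(B)\},
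\end{equation}
where \(C_0\) is deterministic and does not depend on \(B\).

For each realization, let \((\widetilde\phi,\widetilde\psi)\) be an optimal pair for \((\widetilde f_m,\widetilde g_n)\). It is integrable for \((f,g)\), because it is continuous and the densities agree outside \(B\). Feasibility then gives \(\int(\widetilde\phi-\phi)f+\int(\widetilde\psi-\psi)g\le0\). The differences \(\widetilde f_m-f\) and \(\widetilde g_n-g\) vanish outside \(B\) and have integral zero, so
\[
\begin{aligned}
\cR(\widetilde f_m,\widetilde g_n)
&\le\int(\widetilde\phi-\phi)(\widetilde f_m-f)+\int(\widetilde\psi-\psi)(\widetilde g_n-g)\\
&\le\osc_B(\widetilde\phi-\phi)\,\|f_m-f\|_1+\osc_B(\widetilde\psi-\psi)\,\|g_n-g\|_1 .
\end{aligned}
\]
By Lemma~\ref{lem:potentials}(ii), the ratio of \(\cR(\widetilde f_m,\widetilde g_n)\) to \(\|f_m-f\|_1+\|g_n-g\|_1\) tends to zero almost surely. This ratio does not involve the choice of \((\widetilde\phi,\widetilde\psi)\), so no measurable selection is needed, and \(\cR(\widetilde f_m,\widetilde g_n)=o_{\PP}(\eps_{m,n})\). Now \eqref{eq:tail}, \eqref{eq:cut}, and Markov's inequality give, for every \(\eta>0\),
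\[
\limsup_{m,n\to\infty}\PP\{\cR(f_m,g_n)>2\eta\,\eps_{m,n}\}\le C_0\delta(B)/\eta .
\]
It remains to let \(B\uparrow\R^d\).
\end{proof}

\begin{theorem}[Two-sample CLT]\label{thm:clt}
Let \(p>1\) and \(\mu,\nu\in\cP_q\) with \(q>d+2p\). If \(m,n\to\infty\) and \(m/(m+n)\to\lambda\in[0,1]\), then
\[
\sqrt{\frac{mn}{m+n}}\bigl\{\Ts(\mu_m,\nu_n)-\Ts(\mu,\nu)\bigr\}\Rightarrow N(0,\tau^2),
\qquad
\tau^2=(1-\lambda)\Var_\mu h_\sigma+\lambda\Var_\nu k_\sigma .
\]
If \(\Delta_\sigma>0\), then \(W_p(\mu_m^\sigma,\nu_n^\sigma)-\Delta_\sigma\), under the same scaling, converges to a centered normal law with variance \(\tau^2/(p\Delta_\sigma^{p-1})^2\).
\end{theorem}

\begin{proof}
The linear terms in Proposition~\ref{prop:expansion} are independent averages of centered i.i.d.\ square-integrable variables, and \(\eps_{m,n}\sqrt{mn/(m+n)}\le2\). The first claim follows from the classical central limit theorem, and the second from the delta method.
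\end{proof}

\section{Extensions and limitations}
\label{sec:extensions}
The rate proof uses no derivatives of the kernel and, for a common moment order, no derivatives of the cost. It therefore extends directly.

\begin{proposition}[Bounded kernels and dependent samples]
Theorem~\ref{thm:main} remains true if \(\gamma_\sigma\) is replaced by any law with a bounded density and a finite moment of order \(\max\{q_\mu,q_\nu\}\), with a constant depending on that law. The observations within each sample need only be identically distributed and pairwise independent, and the two samples may depend on each other arbitrarily.
\end{proposition}

\begin{proof}
The kernel and the sampling scheme were used only through \eqref{eq:moments}, \(\E f_N=f\), and \(\Var f_N\le\kappa f/N\), all of which still hold. At points where \(f(x)=0\), we have \(f_N(x)=0\) almost surely, so these points do not contribute to \(\E H_r(f,f_N)\).
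\end{proof}

\begin{proposition}[Costs of polynomial growth]
Let \(c\) be lower semicontinuous with \(0\le c(x,y)\le L(1+|x|^p+|y|^p)\), and let \(T_c\) be the associated optimal transport cost. If \(\mu,\nu\in\cP_q\) with \(q>p\), then
\[
\E|T_c(\mu_m^\sigma,\nu_n^\sigma)-T_c(\mu^\sigma,\nu^\sigma)|
\le CL\{\bar\rho_{q,p,d}(m)+\bar\rho_{q,p,d}(n)\}.
\]
\end{proposition}

\begin{proof}
For \(a=b=q\) we have \(\theta=p/q\), and \(c(x',y)-c(x,y)\le c(x',y)\le3LV^\theta\). The same holds in the second argument. This replaces \eqref{eq:pointwise}, and the rest of the proof is unchanged.
\end{proof}

Corollary~\ref{cor:YZ} and Proposition~\ref{prop:counter} do not exhaust all parameter values. In the remaining cases Theorem~\ref{thm:main} applies, but we neither prove nor refute the stronger bound \eqref{eq:YZ}. Up to exchanging the two laws, all such cases have \(p>1\), \(q_\nu<\min\{q_\mu,d+2p\}\), and \(n/m\) unbounded. We do not claim that the exponents below \(1/2\) are optimal. We have also not revisited the sample-splitting variance estimator of \citep{YangZhang2026}, whose analysis there uses the growth bound discussed in Remark~\ref{rem:growth}.

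\section{Conclusion}
Under moment bounds, a transport cost changes by at most a multiple of \(H_r^{1/r}\) when one marginal is perturbed. For a smoothed empirical measure, the mean of \(H_r\) is controlled by a pointwise variance. These two facts give the two-sample rate in expectation for all moment orders above \(p\), and they reduce the central limit theorem to local stability of potentials. When the moment orders differ, the heavier tail can affect the errors of both samples, and the exponents \(p_\mu\) and \(p_\nu\) account for this effect.

\section*{Data availability statement}
This work uses no data.

\begin{thebibliography}{99}

\bibitem[Cosso et~al.(2025)]{CossoMartiniPerelli2025}
Cosso, A., Martini, M., and Perelli, L. (2025).
\newblock Mean convergence rates for Gaussian-smoothed Wasserstein distances and classical Wasserstein distances.
\newblock arXiv:2504.17477.

\bibitem[del Barrio et~al.(2024)]{delBarrioGonzalezSanzLoubes2024}
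del Barrio, E., Gonz\'alez-Sanz, A., and Loubes, J.-M. (2024).
\newblock Central limit theorems for general transportation costs.
\newblock \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 60(2), 847--873.

\bibitem[Feller(1971)]{Feller1971}
Feller, W. (1971).
\newblock \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed.
\newblock Wiley.

\bibitem[Fournier and Guillin(2015)]{FournierGuillin2015}
Fournier, N., and Guillin, A. (2015).
\newblock On the rate of convergence in Wasserstein distance of the empirical measure.
\newblock \emph{Probability Theory and Related Fields}, 162, 707--738.

\bibitem[Gangbo and McCann(1996)]{GangboMcCann1996}
Gangbo, W., and McCann, R. J. (1996).
\newblock The geometry of optimal transportation.
\newblock \emph{Acta Mathematica}, 177, 113--161.

\bibitem[Goldfeld et~al.(2020)]{GoldfeldGreenewaldNilesWeedPolyanskiy2020}
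Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020).
\newblock Convergence of smoothed empirical measures with applications to entropy estimation.
\newblock \emph{IEEE Transactions on Information Theory}, 66(7), 4368--4391.

\bibitem[Goldfeld et~al.(2024)]{GoldfeldKatoNietertRioux2024}
Goldfeld, Z., Kato, K., Nietert, S., and Rioux, G. (2024).
\newblock Limit distribution theory for smooth \(p\)-Wasserstein distances.
\newblock \emph{The Annals of Applied Probability}, 34(2). arXiv:2203.00159.

\bibitem[Horowitz and Karandikar(1994)]{HorowitzKarandikar1994}
Horowitz, J., and Karandikar, R. L. (1994).
\newblock Mean rates of convergence of empirical measures in the Wasserstein metric.
\newblock \emph{Journal of Computational and Applied Mathematics}, 55(3), 261--273.

\bibitem[Kato and Wang(2026)]{KatoWang2026}
Kato, K., and Wang, B. (2026).
\newblock Minimax rates for estimating optimal transport distances with vanishing separation.
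\newblock arXiv:2611.37713.

\bibitem[Marton(1996)]{Marton1996}
Marton, K. (1996).
\newblock A measure concentration inequality for contracting Markov chains.
\newblock \emph{Geometric and Functional Analysis}, 6(3), 556--571.

\bibitem[Nietert et~al.(2021)]{NietertGoldfeldKato2021}
Nietert, S., Goldfeld, Z., and Kato, K. (2021).
\newblock Smooth \(p\)-Wasserstein distance: structure, empirical approximation, and statistical applications.
\newblock In \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR 139, 8172--8183.

\bibitem[Staudt and Hundrieser(2024)]{StaudtHundrieser}
Staudt, T., and Hundrieser, S. (2024).
\newblock Convergence of empirical optimal transport in unbounded settings.
\newblock arXiv:2306.11499, version of July 2024.

\bibitem[Villani(2003)]{Villani2003}
Villani, C. (2003).
\newblock \emph{Topics in Optimal Transportation}.
\newblock American Mathematical Society.

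\bibitem[Villani(2009)]{Villani2009}
Villani, C. (2009).
\newblock \emph{Optimal Transport: Old and New}.
\newblock Springer.

\bibitem[Yang and Zhang(2026)]{YangZhang2026}
Yang, J., and Zhang, Y. (2026).
\newblock Two-sample inference for Gaussian-smoothed Wasserstein costs with finite moments.
\newblock arXiv:2605.09084.

\end{thebibliography}
\end{document}
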